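\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{tool}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Bernstein-type inequality with the missing factor\\ for semiconcave functions of Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Bernstein-type inequality for quadratic forms of Gaussian variables holds, with the same constants and the exact variance, for every function whose Hessian is bounded from above. Moreover, its right-hand side $e^{-x}$ can be replaced by $(1+o(1))e^{-x}/\sqrt{4\pi x}$ as $x\to\infty$, uniformly in the function and the dimension, and this is best possible. The result applies, for example, to the infimum of an arbitrary family of quadratic forms, with no term for the size of the family.
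\end{abstract}

\section*{A Bernstein-type inequality for semiconcave functions of Gaussian variables}

Penalties in model selection are calibrated on deviation bounds for the losses of the competing estimators, and for linear estimators these losses are quadratic in the noise. Let $z$ be a standard Gaussian vector in $\R^p$, with law $\gamma$. Suppose that $T=z^TAz+b^Tz$ has variance $\sigma^2>0$, and let $s\ge0$ be an upper bound for the eigenvalues of $\frac12(A+A^T)$. Extending a lemma of Laurent and Massart \cite{LM}, Bechar \cite{Bechar} proved that
\begin{equation}\label{old}
\Prob\Big[T\ge \E T+\sigma\sqrt{2x}+2sx\Big]\le e^{-x},\qquad x>0 .
\end{equation}
Later work on the case $b=0$ has refined the exponent \cite{Moshksar}, compared $T$ with a gamma variable in a tail region whose location is left as a conjecture \cite{Hallman}, and allowed sub-Gaussian coordinates \cite{Skorski}.

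Inequality \eqref{old} makes sense for any $T=f(z)$ with $\nabla^2f\preceq2sI$. For such functions, Talagrand's transport inequality \cite{Tal96} gives \eqref{old} with $\E|\nabla f(z)|^2$ in place of $\sigma^2$. This quantity is twice too large for $z^TAz$, and too large by a factor of order $\log p$ for $\min_kz_k$. Second order concentration inequalities \cite{AW,GS} also use norms of derivatives in place of the variance, and they need a two-sided bound on the Hessian. Bounds with the variance are known for concave $f$, that is, for $s=0$. They were discovered by Paouris and Valettas \cite{PV}; Chen \cite{Chen} then proved \eqref{old} in this case, and Huang, Tang and Wang \cite{HTW} found the optimal bound. A separate question is whether $e^{-x}$ misses a factor of order $x^{-1/2}$, as Hoeffding's bound does \cite{Tal95}. Such a gain over Markov's inequality is known under a \emph{lower} bound on the Hessian, with a constant depending on that bound \cite{EL,Lehec16}, and with the optimal constant for convex functions \cite{GMRS}. The latter result covers positive semidefinite forms.

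In this note we prove \eqref{old} under the upper bound on the Hessian alone, and we restore the missing factor with its optimal asymptotic constant. We state the result first for a general function and then for families of quadratic forms. Throughout, $f:\R^p\to\R$ is called \emph{$s$-semiconcave} if $w\mapsto f(w)-s|w|^2$ is concave. No smoothness is assumed.

\begin{lemma}[Main result]\label{main}
Let $s\ge0$, let $f$ be $s$-semiconcave, and suppose that $T=f(z)$ has variance $\sigma^2\in(0,\infty)$. Then, for all $x>0$,
\begin{equation}\label{conc1}
\Prob\Big[T\ge \E T+\sigma\sqrt{2x}+2sx\Big]\le \min\Big\{1,\frac{9}{4(1+\sqrt x)}\Big\}\,e^{-x}.
\end{equation}
Moreover, there is an absolute constant $C$ such that, for all $x\ge2$,
\begin{equation}\label{conc2}
\Prob\Big[T\ge \E T+\sigma\sqrt{2x}+2sx\Big]\le \Big(1+\frac{C\log x}{x^{1/6}}\Big)\frac{e^{-x}}{\sqrt{4\pi x}} .
\end{equation}
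\end{lemma}

The proof occupies Appendix \ref{appA}. For $T=z_1$ and $s=0$, the left-hand side equals $1-\Phi(\sqrt{2x})$, where $\Phi$ is the standard normal distribution function. Its supremum over all $p$, $s$ and $f$ is therefore equivalent to $e^{-x}/\sqrt{4\pi x}$ as $x\to\infty$. The same example shows that the coefficient of $\sqrt x$ cannot be lowered, and $T=sz_1^2$ shows this for the coefficient of $x$. We do not claim that $9/4$ or the error term in \eqref{conc2} is optimal.

Semiconcavity is preserved by infima, which leads to the following statement.

\begin{lemma}\label{family}
Let $T_i=z^TA_iz+b_i^Tz+c_i$, where $i$ ranges over an arbitrary set. Let $s^+\ge0$ be an upper bound for the eigenvalues of all the matrices $\frac12(A_i+A_i^T)$. If $T=\inf_iT_i$ is square integrable with variance $\sigma^2>0$, then \eqref{conc1} and \eqref{conc2} hold with $s=s^+$. In particular, for a single nonconstant form $T=z^TAz+b^Tz$, the probability
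\[
\Prob\Big[T\ge \operatorname{tr}(A)+2\sqrt{\tfrac14\|A+A^T\|_F^2+\tfrac12|b|^2}\,\sqrt x+2s^+x\Big]
\]
is bounded by the right-hand sides of \eqref{conc1} and \eqref{conc2}.
\end{lemma}

\begin{proof}
As a function of $z$, each $T_i-s^+|z|^2$ is concave and continuous. Their infimum is thus concave and upper semicontinuous. It is finite on a convex set of full measure, hence everywhere, and Lemma \ref{main} applies. For a single form, $\E T=\operatorname{tr}(A)$ and $\sigma^2=\frac12\|A+A^T\|_F^2+|b|^2$.
\end{proof}

A change of sign gives the same bounds for the lower tail of $\sup_iT_i$, in terms of a lower bound for the eigenvalues. Both inequalities of \cite{Bechar} are thereby recovered, and strictly improved for $x>25/16$. As an example, if $H_i$ are matrices of operator norm at most one and $m\in\R^p$, the oracle loss $\inf_i|H_i(m+z)-m|^2$ is covered with $s=1$, however many estimators compete.

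We end with two complements, proved in Appendix \ref{appB}. The first one is used in the proof of Lemma \ref{main}. It bounds the Laplace transform of $T$ by the expression that holds for a scaled noncentral chi-square variable. For $s=0$ it is due to Chen \cite{Chen}.

\begin{lemma}\label{laplace}
Under the assumptions of Lemma \ref{main}, put $\sigma_1=|\E[Tz]|$. If $y\ge0$ and $2sy<1$, then
\begin{equation}\label{mgf}
\log\E e^{y(T-\E T)}\le\frac{\sigma_1^2y^2}{2(1-2sy)}+(\sigma^2-\sigma_1^2)\,\frac{-\log(1-2sy)-2sy}{4s^2}\le\frac{\sigma^2y^2}{2(1-2sy)} ,
\end{equation}
where the fraction with denominator $4s^2$ is read as $y^2/2$ if $s=0$. The first inequality is an equality for $f(w)=s|w|^2+b^Tw$.
\end{lemma}

The second complement dispenses with the uniform bound on the Hessian: the coefficient of $x$ only involves the average curvature.

\begin{lemma}\label{variable}
Let $f$ be nonconstant and locally Lipschitz, let $S:\R^p\to[0,\infty)$, and suppose that $f$, $|\nabla f|$ and $S$ belong to $L^2(\gamma)$. Assume that, for almost every $w$ and all $w'$,
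\begin{equation}\label{touch}
f(w+w')\le f(w)+\langle\nabla f(w),w'\rangle+S(w)|w'|^2 .
\end{equation}
Let $\sigma^2$ and $\tau^2$ be the variances of $T=f(z)$ and $S(z)$. Then, for all $x>0$,
\[
\Prob\Big[T\ge\E T+(\sigma+2\tau)\sqrt{2x}+2x\,\E S(z)\Big]\le e^{-x}.
\]
\end{lemma}

For instance, $f(w)=|w|$ is not semiconcave, but for $p\ge3$ it satisfies these assumptions with $S(w)=1/(2|w|)$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{main}}\label{appA}

We rely on the following known coupling. Precise references are given at the end of this appendix.

\begin{tool}[F\"ollmer \cite{Follmer}; see Lehec \cite{Lehec13}]\label{follmer}
Let $\rho$ be a probability density with respect to $\gamma$, with finite entropy $h=\int\rho\log\rho\,d\gamma$. There is a filtered probability space carrying a standard Brownian motion $(B_t)_{t\le1}$ in $\R^p$ and an adapted process $(u_t)_{t\le1}$ such that the variables
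\[
U=\int_0^1u_t\,dt,\qquad Q=\int_0^1|u_t|^2dt,\qquad N=\int_0^1\langle u_t,dB_t\rangle,\qquad X=B_1+U
\]
have the following properties. The law of $X$ is $\rho\,d\gamma$, and
\begin{equation}\label{ident}
\log\rho(X)=N+\tfrac12Q,\qquad \E N=0,\qquad \E N^2=\E Q=2h .
\end{equation}
Moreover, if $\lambda\in[0,1]$ and $Z=B_1+\lambda U$, then
\begin{equation}\label{DV}
\log\E e^{F(z)}\ge\E F(Z)-\lambda^2h
\end{equation}
for every Borel function $F$ such that $F(Z)$ has an integrable negative part.
\end{tool}

The idea is to contract the drift. If the tail event has a given probability, the points $Z$ force enough mass onto the levels below the threshold for them to contribute about $\sqrt x$ times as much to the Laplace transform. Rescaling F\"ollmer's drift in order to improve on Markov's inequality is an idea of Eldan and Lee \cite{EL}, refined in \cite{Lehec16}; there the drift is enlarged and the Hessian is bounded from below.

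\begin{proof}[Proof of Lemma \ref{main}]
Assume that $\E T=0$, and put
\[
q=\sqrt{2x},\qquad \mathcal A=\{f\ge\sigma q+sq^2\},\qquad \alpha=\gamma(\mathcal A).
\]
We may suppose that $\alpha>0$, and we write $\alpha=e^{-H}$ and $a=\sqrt{2H}$.

\medskip\noindent\emph{Step 1: normalization.}
Let $\beta\in(0,q]$ be a parameter, and put $y=\beta/(\sigma+2s\beta)$ and $\theta=2sy$. Then $0\le\theta<1$ and $y\sigma=(1-\theta)\beta$. Define
\[
V=yf-\frac{(1-\theta)\beta^2}2,\qquad D(r)=\frac{(1-\theta)(r-\beta)^2}2,\qquad v(r)=\frac{r^2}2-D(r).
\]
When no argument is shown inside an expectation, $V$ is evaluated at $z$. Expanding the square gives $v(r)=y(\sigma r+sr^2)-(1-\theta)\beta^2/2$. Together with Lemma \ref{laplace}, this shows that
\begin{equation}\label{norm}
\mathcal A=\{V\ge v(q)\},\qquad \E e^{V}\le1 .
\end{equation}
For $\beta=q$ we have $v(q)=x$, and Markov's inequality gives $\alpha\le e^{-x}$. Thus $H\ge x$ and $a\ge q$.

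\medskip\noindent\emph{Step 2: interpolation.}
Apply Lemma \ref{follmer} to any density $\rho$ of finite entropy $h$, and put $\varepsilon=1-\lambda$, so that $Z=\lambda X+\varepsilon B_1$. The function $V-\frac\theta2|\cdot|^2$ is concave, and $|U|^2\le Q$. By \eqref{ident},
\[
V(Z)\ge\lambda V(X)+\varepsilon V(B_1)-\theta\lambda\varepsilon\big(\log\rho(X)-N\big).
\]
We have $V(B_1)=v(0)+yf(B_1)$. Since $v''=\theta$, we also have $v(\lambda r)=\lambda v(r)+\varepsilon v(0)-\theta\lambda\varepsilon r^2/2$. Subtracting, we get for every $r$
\begin{equation}\label{interp}
V(Z)-v(\lambda r)\ge\lambda\big(V(X)-v(r)\big)-\theta\lambda\varepsilon\Big(\log\rho(X)-\frac{r^2}2\Big)+\varepsilon\xi ,
\end{equation}
where $\xi=yf(B_1)+\theta\lambda N$ satisfies
\begin{equation}\label{xi}
\E\xi=0,\qquad \E|\xi|\le(1-\theta)\beta+\theta\sqrt{2h}.
\end{equation}
In the special case $\rho=\mathbf 1_{\mathcal A}/\alpha$, we have $\log\rho(X)=h=H$ and $V(X)\ge v(q)$. Taking $r=q$ then gives
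\begin{equation}\label{hard}
V(Z)\ge v(\lambda q)-\varepsilon(H-x)+\varepsilon\xi,\qquad \E\xi=0,\qquad \E|\xi|\le a .
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{conc1}.}
Take $\beta=q$, $\rho=\mathbf 1_{\mathcal A}/\alpha$ and $W=V-x$. For $t\in[0,a^2]$, choose $\varepsilon=t/a^2$. Since $v(\lambda q)\ge(\lambda^2-\varepsilon^2)x=x-2\varepsilon x$, inequality \eqref{hard} yields
\[
W(Z)\ge-\varepsilon(H+x)+\varepsilon\xi\ge-t+\varepsilon\xi .
\]
As $\xi$ is centered, $2\E(-t-W(Z))_+\le\varepsilon\E|\xi|\le t/a$. Also $\lambda^2H=H-t+t^2/(2a^2)$. Hence \eqref{DV} gives
\begin{equation}\label{window}
\E e^{-2(-t-W)_+}\ge\alpha\exp\Big[t-\frac ta-\frac{t^2}{2a^2}\Big].
\end{equation}
For every real $w$,
\[
e^w\ge\frac12\mathbf 1_{\{w\ge0\}}+\frac12\int_0^\infty e^{-t}e^{-2(-t-w)_+}\,dt ,
\]
because the right-hand side equals $1$ if $w\ge0$ and $e^w-\frac12e^{2w}$ if $w<0$. We put $w=W$, take expectations, and use \eqref{norm} and \eqref{window} to obtain
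\[
e^{-x}\ge\frac\alpha2\big(1+aJ(a)\big),\qquad J(a)=\int_0^ae^{-r-r^2/2}dr=\sqrt{2\pi e}\,\big(\Phi(a+1)-\Phi(1)\big).
\]
If $\sqrt x\ge5/4$, then $a\ge7/4$ and $J(a)\ge J(7/4)>0.64$. It follows that $aJ(a)\ge\frac89\sqrt x$, so $e^{-x}\ge\frac49\alpha(1+\sqrt x)$. If $\sqrt x<5/4$, the minimum in \eqref{conc1} equals $1$ and Step 1 suffices. This proves \eqref{conc1}.

\medskip\noindent\emph{Step 4: proof of \eqref{conc2}.}
By Step 1, and after enlarging $C$, we may assume that $q$ exceeds a large absolute constant. All the constants implied by $O(\cdot)$ below are absolute. Put
\[
L=\log q,\qquad R=\sqrt L,\qquad \kappa=q^{-1/3},\qquad \delta=Lq^{-2/3},\qquad \eta=Lq^{-1/3},
\]
and take $\beta=q-R$ and $r_0=q-\delta$. Let $K=\alpha e^x$. We must show that $Kq\sqrt{2\pi}\le1+O(\eta)$, so we may assume that $K\ge q^{-2}$. Then $0\le H-x\le2L$ and $a\le2q$. For $r\in[q-2R,q]$ we have
\begin{equation}\label{range}
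v'(r)=(1-\theta)\beta+\theta r\ge q-2R\ge q/2,\qquad 0\le D(r)\le L/2,\qquad |D'(r)|\le R .
\end{equation}
Define $I(r)=\E\exp\big[V-\kappa|V-v(r)|\big]$. We show in the next subsection that
\begin{equation}\label{key}
I(r)\ge\frac{2K}\kappa\,e^{-D(r)-O(\eta)},\qquad q-2R\le r\le r_0 .
\end{equation}
Since $\frac\kappa2\int_\R e^{-\kappa|w-c|}dc=1$ for every $w$, the substitution $c=v(r)$ then gives
\[
1\ge\E e^V\ge\frac\kappa2\int_{q-2R}^{r_0}I(r)v'(r)\,dr\ge Ke^{-O(\eta)}(q-2R)\int_{-R}^{R-\delta}e^{-w^2/2}dw .
\]
The last integral is $\sqrt{2\pi}-O(q^{-1/2})$, and $R/q=O(\eta)$. Hence $Kq\sqrt{2\pi}\le1+O(\eta)$, which is \eqref{conc2}.
\end{proof}

\subsection*{Technical details: the lower bound on $I(r)$}

We prove \eqref{key} in the notation of Step 4, first at $r_0$ and then on the whole interval.

\begin{proof}[Proof of \eqref{key} for $r=r_0$]
Take $\rho=\mathbf 1_{\mathcal A}/\alpha$. Let $r\in[q-2\delta,q]$ and $\lambda=r/q$, so that $\varepsilon\le2\delta/q$. By \eqref{hard},
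\[
\E\big(v(r)-V(Z)\big)_+\le\varepsilon(2L+2q)=O(\delta).
\]
Let $\omega(w)=w_++\kappa^{-1}(-w)_+$, and apply \eqref{DV} to
\[
F=V-\omega\big(V-v(r)\big)=v(r)-(1+\kappa^{-1})\big(v(r)-V\big)_+ .
\]
We have $\delta/\kappa=\eta$ and $\lambda^2H\le r^2/2+H-x$. Moreover $|D(r)-D(r_0)|\le R\delta=O(\eta)$. Therefore
\begin{equation}\label{narrow}
\E e^{V-\omega(V-c)}\ge Ke^{-D(r_0)-O(\eta)}
\end{equation}
for $c=v(r)$. Put $c_0=v(r_0)$. By \eqref{range}, this covers every $c$ with $|c-c_0|\le q\delta/2$. We integrate \eqref{narrow} over these $c$ against the weight $e^{-\kappa|c-c_0|}$, whose integral there is $\frac2\kappa(1-q^{-1/2})$. On the left-hand side, the triangle inequality gives, for every real $w$,
\[
\int_\R e^{-\kappa|c-c_0|-\omega(w-c)}dc\le e^{-\kappa|w-c_0|}\int_\R e^{\kappa|t|-\omega(t)}dt=e^{-\kappa|w-c_0|}\Big(\frac1{1-\kappa}+\frac\kappa{1-\kappa^2}\Big).
\]
The last factor is $1+O(\kappa)$. Thus $I(r_0)\ge\frac{2K}\kappa e^{-D(r_0)-O(\eta)}$.
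\end{proof}

\begin{proof}[Proof of \eqref{key} for $q-2R\le r\le r_0$]
Let $\psi(w)=w-\kappa|w|$, and consider the new density
\[
\rho=\frac{\exp\big[c_0+\psi(V-c_0)\big]}{I(r_0)} .
\]
Let $X$ have law $\rho\,d\gamma$, and put $Y=V(X)-c_0$ and $G=\log\rho(X)-r_0^2/2$. Then
\begin{equation}\label{G}
G=\psi(Y)-D(r_0)-\log I(r_0).
\end{equation}
The case $r=r_0$, together with \eqref{norm} and \eqref{range}, gives $q^{-3}\le I(r_0)\le1$. Hence $\E e^{\kappa|Y|}=\E e^V/I(r_0)\le q^3$. By Jensen's inequality and \eqref{G},
\[
\E|Y|\le3L/\kappa,\qquad \E|G|=O(L/\kappa).
\]
In particular the entropy $h=r_0^2/2+\E G$ is finite and $O(q^2)$. We may thus take $X$ as in Lemma \ref{follmer}, and \eqref{xi} gives $\E|\xi|=O(q)$.

Choose $\lambda=r/r_0$, so that $\varepsilon=O(R/q)$. Inequality \eqref{interp}, used at $r_0$, reads
\[
V(Z)-v(r)\ge Y+\varepsilon\xi-\varepsilon(Y+\theta\lambda G).
\]
The function $\psi$ is increasing and satisfies $\psi(w+w')\ge\psi(w)+w'-\kappa|w'|$. Since $\E\xi=0$,
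\[
\E\psi\big(V(Z)-v(r)\big)\ge\E\psi(Y)-O(\kappa\varepsilon q)-O(\varepsilon L/\kappa).
\]
Both errors are $O(\eta)$, as $\kappa\varepsilon q=O(Rq^{-1/3})$ and $\varepsilon L/\kappa=O(RLq^{-2/3})$. Likewise
\[
\lambda^2h=r^2/2+\lambda^2\E G=r^2/2+\E G+O(\eta).
\]
We now apply \eqref{DV} to $F=v(r)+\psi(V-v(r))$ and use \eqref{G}:
\[
\log I(r)\ge-D(r)+\E\psi(Y)-\E G-O(\eta)=-D(r)+D(r_0)+\log I(r_0)-O(\eta).
\]
Inserting the bound on $I(r_0)$ proves \eqref{key}.
\end{proof}

\subsection*{F\"ollmer's coupling}

Lemma \ref{follmer} is contained in \cite[Section 2]{Lehec13}. Theorem 2 there, applied to the density $\rho(w_1)$ on Wiener space, provides $B$ and $u$, the law of $X$, and the equality $\E Q=2h$. The identity $\log\rho(X)=N+Q/2$ is established in the proof of that theorem, and the moments of $N$ follow from It\^o's isometry. Proposition 1 there, applied to the drift $\lambda u$ and followed by projection on the endpoint, shows that the law of $Z$ has entropy at most $\lambda^2h$ relative to $\gamma$. Inequality \eqref{DV} is then the duality between entropy and the log-Laplace transform.

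\section{Proofs of Lemmas \ref{laplace} and \ref{variable}}\label{appB}

These proofs use Lemma \ref{follmer} but nothing else from Appendix \ref{appA}. Chen's proof for $s=0$ \cite{Chen} also rests on adapted drifts, through the Bou\'e--Dupuis formula.

Let $f$ be locally Lipschitz with $f,|\nabla f|\in L^2(\gamma)$. Let $\sigma_k$ be the $L^2(\gamma)$ norm of its component of degree $k$ in the Hermite expansion. Then $\sigma^2=\sum_{k\ge1}\sigma_k^2$, and $\sigma_1$ is as in Lemma \ref{laplace}. In the setting of Lemma \ref{follmer}, with filtration $(\mathcal F_t)$, consider the martingale $g_t=\E[\nabla f(B_1)\mid\mathcal F_t]$. The gradient of the component of degree $k$ has degree $k-1$ and squared norm $k\sigma_k^2$, and conditioning on $\mathcal F_t$ multiplies this squared norm by $t^{k-1}$. By orthogonality,
\begin{equation}\label{chaos}
\E|g_t|^2=\sum_{k\ge1}kt^{k-1}\sigma_k^2,\qquad \int_0^1\E|g_t|^2dt=\sigma^2 .
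\end{equation}
An adapted drift sees $\nabla f(B_1)$ only through $g_t$. This is why the variance appears in place of $\E|\nabla f(z)|^2$.

\begin{proof}[Proof of Lemma \ref{laplace}]
Put $\theta=2sy$, and suppose first that $f-s|\cdot|^2$ is Lipschitz. Then $|\nabla f|\in L^2(\gamma)$ and, since $\theta<1$, the density $\rho=e^{yf}/\E e^{yT}$ is well defined and has finite entropy $h$. By semiconcavity, \eqref{touch} holds with $S=s$ at every point of differentiability. Applying it with $w=B_1$ and $w'=U$, we get
\begin{equation}\label{LQ}
\log\E e^{y(T-\E T)}=y\,\E\big[f(X)-f(B_1)\big]-h\le m(1)-\tfrac12\E Q .
\end{equation}
Here, with $U_t=\int_0^tu_r\,dr$,
\[
m(t)=\E\Big[y\langle g_t,U_t\rangle+\frac\theta2|U_t|^2\Big]=\int_0^t\E\langle yg_r+\theta U_r,u_r\rangle\,dr ,
\]
where the second equality holds because $g$ is a martingale and $u$ is adapted.

Let $c(t)=1-\theta+\theta t$, and note that $\E|yg_t+\theta U_t|^2=y^2\E|g_t|^2+2\theta m(t)$. For almost every $t$,
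\begin{align*}
\Big(\frac mc\Big)'(t)&=\E\Big\langle\frac{yg_t+\theta U_t}{c(t)},u_t\Big\rangle-\frac{\theta m(t)}{c(t)^2}\\
&\le\frac{\E|u_t|^2}2+\frac{\E|yg_t+\theta U_t|^2}{2c(t)^2}-\frac{\theta m(t)}{c(t)^2}
=\frac{\E|u_t|^2}2+\frac{y^2\E|g_t|^2}{2c(t)^2}.
\end{align*}
We integrate, using $m(0)=0$ and $c(1)=1$. By \eqref{LQ} and \eqref{chaos},
\[
\log\E e^{y(T-\E T)}\le\frac{y^2}2\sum_{k\ge1}d_k\sigma_k^2,\qquad d_k=\int_0^1\frac{kt^{k-1}}{c(t)^2}\,dt=\int_0^1\frac{dt}{c(t^{1/k})^2} .
\]
As $c$ is nondecreasing, $d_k$ is nonincreasing in $k$. Furthermore $d_1=1/(1-\theta)$ and $d_2=2(-\log(1-\theta)-\theta)/\theta^2$, with $d_2=1$ if $\theta=0$. Both inequalities in \eqref{mgf} follow.

In general, the finite concave function $f-s|\cdot|^2$ is a decreasing limit of minima of finitely many affine functions. This gives functions $f_n\downarrow f$ of the kind just treated. Since $f\le f_n\le f_1$, the convergence also holds in $L^2(\gamma)$, so the mean, $\sigma$ and $\sigma_1$ converge. As $\E e^{yf(z)}\le\E e^{yf_n(z)}$, the bound passes to the limit.

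Finally, for $f(w)=s|w|^2+b^Tw$ we have $\sigma_1=|b|$ and $\sigma^2-\sigma_1^2=2ps^2$. Gaussian integration gives
\[
\log\E e^{y(T-\E T)}=\frac{|b|^2y^2}{2(1-\theta)}+\frac p2\big(-\log(1-\theta)-\theta\big),
\]
which is the middle term of \eqref{mgf}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{variable}]
Let $\Delta(x)=(\sigma+2\tau)\sqrt{2x}+2x\,\E S(z)$, and suppose that the set $\mathcal A=\{f\ge\E T+\Delta(x)\}$ has measure $e^{-h}>0$. Apply Lemma \ref{follmer} to $\rho=e^h\mathbf 1_{\mathcal A}$. By \eqref{ident}, $|U|^2\le Q=2h-2N$. Since $X\in\mathcal A$ almost surely, \eqref{touch} gives
\[
\Delta(x)\le\int_0^1\E\langle g_t,u_t\rangle\,dt+2h\,\E S(z)-2\,\E\big[S(B_1)N\big].
\]
By \eqref{chaos} and the Cauchy--Schwarz inequality, the integral is at most $\sigma\sqrt{2h}$. Since $N$ is centered with variance $2h$, we have $|\E[S(B_1)N]|\le\tau\sqrt{2h}$. Thus $\Delta(x)\le\Delta(h)$. The function $\Delta$ is strictly increasing, so $h\ge x$.
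\end{proof}

\end{document}
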